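\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Risk Dominance for Shrinkage\\ Under Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of risk dominance for the Inequality Constrained Shrinkage Estimator (ICSE) of Bakhitov (2020). The positive part in the estimator makes its correction term Lipschitz, so a single application of Stein's identity yields the exact asymptotic risk. The original theorem needs a repair. We prove it as printed, but only by showing that its hypothesis is never met. We then obtain the same conclusion, for the same estimator and class of models, under a corrected hypothesis that can be met. Counterexamples show that the corrections are needed, and that a fixed degree of shrinkage cannot in general dominate at all local parameters at once. Under inverse covariance loss, a degree of shrinkage based on the number of binding constraints does.

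\medskip
\noindent\textbf{Keywords:} James-Stein, Stein's identity, extremum estimators, inequality constraints.
\end{abstract}

\section{Introduction}

Economic theory often predicts the sign or the ordering of parameters. A researcher who only partly trusts such a prediction can average the estimator that imposes it with the one that ignores it. Bakhitov (2020) does this with a James-Stein weight and calls the result the ICSE. His main result, Theorem 2, says that the ICSE has lower asymptotic risk than the unrestricted estimator when the degree of shrinkage does not exceed a weighted average of James-Stein bounds, one for each set of binding constraints.

The original argument obtains a $2^p$-term limit distribution from the boundary theory of Andrews (1999), removes the positive part by a comparison theorem, and applies Stein's identity to a singular function for each binding set. We keep the positive part. The correction to the unrestricted estimator is then one Lipschitz function on the whole space, and the proof reduces to one integration by parts and one pointwise inequality. It needs no comparison theorem and no inverse moments. The limit distribution follows by subtracting two sets of Kuhn-Tucker conditions, so no boundary theory is needed either.

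The statement itself requires care. The weights in the printed theorem contain infinite expectations, and as a result the theorem holds vacuously (Theorem \ref{thm:printed}). Its proof also treats the binding set as independent of the unrestricted estimator, in equation (A.3) of that paper. In the extension to equality constraints, where the weights can be finite, the resulting claim is false (Appendix \ref{app:mixed}). Our main result, Theorem \ref{thm:main}, therefore uses corrected weights. It also adjusts an eigenvalue, which is unchanged for efficient estimators and for inverse covariance loss. Proposition \ref{prop:needed} shows that neither change can be dropped.

\vspace{1em}

The tools are classical. The integration by parts formula is due to Stein (1981), and applying it directly to a positive part estimator is standard when the target is a point (see e.g.\ Tibshirani and Rosset, 2019). Meyer and Woodroofe (2000) and Tibshirani and Taylor (2012) combine it with the derivative of a projection on a polyhedron. Hansen (2016) treats equality constraints, and the trimmed risk and the form of the bound come from his paper. Projection limits for constrained estimators are well known (Geyer, 1994; Andrews, 1999), and we derive ours by the usual monotonicity argument for variational inequalities. Freyberger and Kappenberg (2026) study the risk of the projection itself when the covariance, the loss and the criterion define different metrics.

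The closest earlier work is Bock (1982), who shrinks a normal mean towards a polyhedron by an amount that depends on the face containing the projection. Kuriki and Takemura (2000) extend this to convex sets with piecewise smooth boundary. The ICSE differs in using one constant for all faces. Section \ref{sec:weights} carries Bock's rule over to extremum estimators. The rule, and the idea of integrating along normal rays, belong to this earlier literature.

Sections \ref{sec:model} and \ref{sec:est} set out the model and the estimator. Section \ref{sec:dist} gives the limit distribution, Section \ref{sec:risk} the risk results, and Section \ref{sec:weights} a feasible rule. Section \ref{sec:concl} concludes. Proofs are in the Appendix, where \ref{app:proj}--\ref{app:main} contain the whole proof of the main result.

\vspace{1em}

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $(a)_+=a\vee0$, $|\cdot|$ for the Euclidean norm and $\I_m$ for the identity matrix. Matrix square roots are symmetric, and vector inequalities hold entry by entry.

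\section{Model}\label{sec:model}

Let $Q_n$ be a sample criterion on $\Theta\subset\mathbb R^m$, and let $\Theta_0=\{\theta\in\Theta:r(\theta)\ge0\}$, where $r$ takes values in $\mathbb R^p$ and has Jacobian $R(\theta)$. The constraints are local to zero: the true value $\theta_n$ converges to $\theta_0$, and $n^{1/2}r(\theta_n)\to c\in\mathbb R^p$. The entries of $c$ may have either sign.

Our five assumptions are Assumptions 1--5 of Bakhitov (2020). His Assumption 6 is not used.\footnote{We make two conventions explicit. The original writes $\theta_0$ for both the drifting true value and its limit. It states continuity of the loss Hessian on the diagonal, while its Taylor expansions use the joint continuity stated here.}

\begin{assumption}\label{as:loss}
The loss satisfies $\ell\ge0$ and $\ell(\theta,\theta)=0$. Near $(\theta_0,\theta_0)$, the matrix $\frac12\partial^2\ell(\theta,t)/\partial t\,\partial t'$ exists and is continuous. Its value at that point is $W$.
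\end{assumption}

Since $t=\theta$ minimizes $\ell(\theta,t)$, the matrix $W$ is positive semidefinite and
\begin{equation}\label{eq:taylor}
\ell(\theta,t)=(t-\theta)'\big(W+o(1)\big)(t-\theta)\qquad\text{as }(\theta,t)\to(\theta_0,\theta_0).
\end{equation}

\section{Estimation}\label{sec:est}

Let $\hat\theta_n$ and $\tilde\theta_n$ maximize $Q_n$ over $\Theta$ and $\Theta_0$, respectively. Given a degree of shrinkage $\hat\tau_n\ge0$, the ICSE is
\[
\hat\theta_n^*=\hat w_n\hat\theta_n+(1-\hat w_n)\tilde\theta_n,\qquad
\hat w_n=\Big(1-\frac{\hat\tau_n}{n\ell(\hat\theta_n,\tilde\theta_n)}\Big)_+
=1-\frac{\hat\tau_n}{n\ell(\hat\theta_n,\tilde\theta_n)\vee\hat\tau_n},
\]
with $\hat w_n=1$ if $\hat\tau_n=0$.

\begin{assumption}\label{as:tau}
$\hat\tau_n\to_p\tau$ for a constant $\tau\ge0$.
\end{assumption}

\section{Asymptotic distribution}\label{sec:dist}

\begin{assumption}\label{as:cons}
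$Q_n$ converges in probability, uniformly on $\Theta$, to a function $Q$ such that $\sup_{|\theta-\theta_0|\ge\varepsilon}Q(\theta)<Q(\theta_0)$ for every $\varepsilon>0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
$\Theta$ is compact, $\theta_0$ is an interior point, and $n^{1/2}\nabla Q_n(\theta_n)\to_d\mathcal N(0,\mathcal V)$ with $\mathcal V$ positive definite. On a neighborhood of $\theta_0$, $Q_n$ is $C^2$ and $-\nabla^2Q_n$ converges uniformly in probability to a function that is continuous at $\theta_0$, with nonsingular value $\J$ there.\footnote{Then $\J$ is positive definite: letting $n\to\infty$ in Taylor's formula gives $0\ge Q(\theta_0+x)+Q(\theta_0-x)-2Q(\theta_0)=-x'\J x+o(|x|^2)$.}
\end{assumption}

\begin{assumption}\label{as:rank}
$R(\theta)$ is continuous near $\theta_0$, and $R\equiv R(\theta_0)$ has rank $p$.
\end{assumption}

Put $\Omega=\J^{-1}\mathcal V\J^{-1}$, let $Z\sim\mathcal N(0,\Omega)$, and let $h$ be any vector with $Rh=c$. For $z\in\mathbb R^m$, let $\lambda(z)$ minimize $(\lambda-z)'\J(\lambda-z)$ subject to $c+R\lambda\ge0$. It is characterized by the Kuhn-Tucker conditions
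\begin{equation}\label{eq:kt}
\J(\lambda-z)=R'\mu,\qquad s=c+R\lambda\ge0,\qquad\mu\ge0,\qquad\mu's=0.
\end{equation}
Write $D(z)=z-\lambda(z)$ for the residual and $\iota(z)=\{j:s_j=0\}$ for the binding set. For $\iota\subset\{1,\dots,p\}$, let $p_\iota$ be its size and $R_\iota$ the corresponding rows of $R$. Define
\[
C_\iota=\{z:\iota(z)=\iota\},\qquad P_\iota=\J^{-1}R_\iota'(R_\iota\J^{-1}R_\iota')^{-1}R_\iota,\qquad P_\emptyset=0.
\]

\begin{lemma}\label{lem:proj}
$D$ is Lipschitz, and $D(z)=P_\iota(z+h)$ on $C_\iota$. Each cell $C_\iota$ has a boundary of measure zero, and $\{z\in C_\iota:|D(z)|<\varepsilon\}$ has positive measure for every $\varepsilon>0$.
\end{lemma}

For $\tau>0$ we use three functions of $z$, evaluated at $Z$ unless stated otherwise:
\[
u=W^{1/2}D,\qquad\xi=|u|^2,\qquad v=\frac{\tau}{\xi\vee\tau}.
\]
Here $v$ is the limiting weight on the restricted estimator.

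\begin{lemma}\label{lem:limit}
Under Assumptions \ref{as:cons}--\ref{as:rank}, $n^{1/2}(\hat\theta_n-\theta_n,\,\tilde\theta_n-\theta_n)\to_d(Z,\lambda(Z))$. If Assumptions \ref{as:loss} and \ref{as:tau} also hold and $\tau>0$, then $n^{1/2}(\hat\theta_n^*-\theta_n)\to_dZ-vD$.
\end{lemma}

\section{Asymptotic Risk}\label{sec:risk}

The asymptotic risk of a sequence of estimators is
\[
\rho(h,T_n)=\lim_{\zeta\to\infty}\liminf_{n\to\infty}\E[n\ell(\theta_n,T_n)\wedge\zeta].
\]
If $n^{1/2}(T_n-\theta_n)\to_d\psi$, the inner limit is $\E[\psi'W\psi\wedge\zeta]$ by \eqref{eq:taylor}, so $\rho(h,T_n)=\E[\psi'W\psi]$ by monotone convergence. Lemma \ref{lem:limit} thus gives $\rho(h,\hat\theta_n)=\tr(W\Omega)$ and
\begin{equation}\label{eq:delta}
\Delta\equiv\rho(h,\hat\theta_n^*)-\rho(h,\hat\theta_n)=\E[v^2\xi]-2\E[Z'W^{1/2}vu].
\end{equation}
Let $A_\iota=W^{1/2}\Omega P_\iota'W^{1/2}$, and let $V_\iota$ be the column space of $W^{1/2}P_\iota$. All sums below run over nonempty binding sets.

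\subsection{The original statement}

Let $\phi_{\max}$ denote the largest eigenvalue (the largest real part, if some are complex). Put $\xi_\iota=|W^{1/2}P_\iota(Z+h)|^2$, and let $\pi_\iota$ be the probability that the positive entries of $-(R\J^{-1}R')^{-1}(RZ+c)$ are exactly those in $\iota$. The hypothesis of Theorem 2 in Bakhitov (2020) is
\begin{equation}\label{eq:printed}
0<\tau\le\sum_\iota2\big(\tr A_\iota-2\phi_{\max}(A_\iota)\big)\gamma_\iota^0,\qquad
\gamma_\iota^0=\frac{\E[\xi_\iota^{-1}]\pi_\iota}{\sum_{\iota'}\E[\xi_{\iota'}^{-1}]\pi_{\iota'}}.
\end{equation}

\begin{theorem}[the statement as printed]\label{thm:printed}
Under Assumptions \ref{as:loss}--\ref{as:rank}, for any $h$, each $\gamma^0_\iota$ is either zero or of the form $\infty/\infty$. Whatever nonnegative values the latter are given, the upper bound in \eqref{eq:printed} is at most zero. Hence \eqref{eq:printed} implies $\rho(h,\hat\theta_n^*)<\rho(h,\hat\theta_n)$, vacuously.
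\end{theorem}

\subsection{The dominance result}

We weight each binding set by the expected shrinkage that takes place on it, and we replace the eigenvalue by the maximum of the corresponding quadratic form:
\begin{equation}\label{eq:gamma}
\gamma_\iota=\frac{\E\big[(\xi_\iota\vee\tau)^{-1}\one\{Z\in C_\iota\}\big]}{\sum_{\iota'}\E\big[(\xi_{\iota'}\vee\tau)^{-1}\one\{Z\in C_{\iota'}\}\big]},
\qquad
\phi_\iota=\max_{x\in V_\iota,\ |x|\le1}x'A_\iota x.
\end{equation}
For $\tau>0$ these weights are positive and sum to one.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:loss}--\ref{as:rank}, $\rho(h,\hat\theta_n^*)<\rho(h,\hat\theta_n)$ for any $h$ and $\tau$ such that
\begin{equation}\label{eq:cond}
0<\tau\le\sum_\iota2(\tr A_\iota-2\phi_\iota)\gamma_\iota.
\end{equation}
More precisely, for every $h$ and every $\tau>0$,
\begin{equation}\label{eq:bound}
\rho(h,\hat\theta_n^*)<\tr(W\Omega)-\tau\sum_\iota\E\left[\frac{2(\tr A_\iota-2\phi_\iota)-\tau}{\xi_\iota\vee\tau}\,\one\{Z\in C_\iota\}\right].
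\end{equation}
\end{theorem}

No relation among $W$, $\J$ and $\Omega$ is required. In the two leading cases $\phi_\iota=\phi_{\max}(A_\iota)$. If $\Omega$ is proportional to $\J^{-1}$, as for efficient estimators, then $A_\iota$ is symmetric and positive semidefinite with range in $V_\iota$. If $W=\Omega^{-1}$, then $A_\iota'=W^{1/2}P_\iota W^{-1/2}$ is a projection on $V_\iota$, so $\phi_\iota=1$ and $\tr A_\iota=p_\iota$. In that case \eqref{eq:cond} takes the James-Stein form $0<\tau\le2(\sum_\iota p_\iota\gamma_\iota-2)$.

\begin{example}
Take eight sign restrictions, with $R=\J=\Omega=W=\I_8$, $c=0$ and $\tau=2$. Each cell has probability $2^{-8}$, and $\xi$ is $\chi_k^2$ on a cell with $p_\iota=k$. Condition \eqref{eq:cond} reads $\sum_{k\ge1}\binom8k(2k-6)\E[(\chi_k^2\vee2)^{-1}]\ge0$. The expectations are at most $1/2$ and, by Jensen's inequality, at least $1/(k+2)$. So the negative terms total at least $-44$, while those with $k=4,5$ total more than $55$. The condition holds.
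\end{example}

\subsection{Why the corrections are needed}

Since $\gamma_\iota$ depends on $\tau$ and $h$, \eqref{eq:cond} is a condition on the pair $(\tau,h)$. Both dependences reflect the behavior of the estimator.

\begin{proposition}\label{prop:needed}
Let Assumptions \ref{as:loss}--\ref{as:rank} hold.
\begin{itemize}
\item[(a)] If $R=\J=\Omega=W=\I_p$ and $c<0$, then $\Delta>0$ for all sufficiently small $\tau>0$.
\item[(b)] Let $W=\Omega^{-1}$, $\tau>0$ and $1\le k\le p$. There is a ray $c=tc^0$ along which, as $t\to\infty$, the upper bound in \eqref{eq:cond} tends to $2(k-2)$ and $t^2\Delta$ tends to a positive multiple of $\tau-2(k-2)$.
\item[(c)] Theorem \ref{thm:main} is false with $\phi_{\max}(A_\iota)$ in place of $\phi_\iota$.
\end{itemize}
\end{proposition}

By (a), when sign restrictions are violated there is no interval $0<\tau\le\bar\tau$ on which the ICSE dominates. Hence no reinterpretation of \eqref{eq:printed} with weights free of $\tau$ can be both true and nonvacuous there. By (b) with $k=1$, under inverse covariance loss no fixed $\tau>0$ dominates for all $h$. By (b) with $k=p\ge3$, every $\tau\in(0,2(p-2))$ satisfies \eqref{eq:cond} for some $h$, and the bound is sharp along the ray.

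\section{Data-dependent weights}\label{sec:weights}

Dominance at all $h$ simultaneously can be recovered by giving up Assumption \ref{as:tau}. Following Bock (1982), we let the degree of shrinkage depend on the number $\hat p_n$ of constraints that bind at $\tilde\theta_n$. This requires no estimate of $h$.

\begin{theorem}\label{thm:feasible}
Let Assumptions \ref{as:loss} and \ref{as:cons}--\ref{as:rank} hold, with $W=\Omega^{-1}$ and $p\ge3$. If $\hat\tau_n=(\hat p_n-2)_+$, then $\rho(h,\hat\theta_n^*)<\rho(h,\hat\theta_n)$ for every $h$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

Once the positive part is kept, the asymptotic risk of the ICSE follows from one integration by parts, and the same calculation identifies the correct weights in the dominance condition. With a constant degree of shrinkage that condition depends on the local parameter. Bock's rule removes the dependence under inverse covariance loss. We have not obtained such a rule for general $W$.

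\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.
\item Bakhitov, E. (2020). Frequentist shrinkage under inequality constraints. arXiv:2001.10586.
\item Bock, M. E. (1982). Employing vague inequality information in the estimation of normal mean vectors (estimators that shrink to closed convex polyhedra). In \emph{Statistical Decision Theory and Related Topics III}, Vol.~1. Academic Press.
\item Freyberger, J. and J. Kappenberg (2026). Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.
\item Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. \emph{Annals of Statistics} 22, 1993--2010.
\item Hansen, B. E. (2016). Efficient shrinkage in parametric models. \emph{Journal of Econometrics} 190, 115--132.
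\item Kuriki, S. and A. Takemura (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. \emph{Journal of Multivariate Analysis} 75, 79--111.
\item Meyer, M. and M. Woodroofe (2000). On the degrees of freedom in shape-restricted regression. \emph{Annals of Statistics} 28, 1083--1104.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.
\item Tibshirani, R. J. and S. Rosset (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? \emph{Journal of the American Statistical Association} 114. arXiv:1612.09415.
\item Tibshirani, R. J. and J. Taylor (2012). Degrees of freedom in lasso problems. \emph{Annals of Statistics} 40, 1198--1232.
\end{list}

\appendix
\numberwithin{equation}{section}

\section{Lemmas and Proofs}

\subsection{Proof of Lemma \ref{lem:proj}}\label{app:proj}

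Projection on a closed convex set is nonexpansive in the norm that defines it, so $D$ is Lipschitz. On $C_\iota$, \eqref{eq:kt} gives $D=-\J^{-1}R_\iota'\mu_\iota$ and $R_\iota D=R_\iota(z+h)$. Eliminating $\mu_\iota$ gives $D=P_\iota(z+h)$. Also by \eqref{eq:kt},
\begin{equation}\label{eq:cell}
C_\iota=F_\iota+N_\iota,\qquad F_\iota=\{\lambda:s_\iota=0,\ s_{-\iota}>0\},\qquad N_\iota=\{-\J^{-1}R_\iota'\mu_\iota:\mu_\iota\ge0\},
\end{equation}
where $-\iota$ is the complement of $\iota$, and $D$ is the component in $N_\iota$. As $R$ has rank $p$, $F_\iota$ is a nonempty, relatively open convex subset of a translate of $\ker R_\iota$, and the convex cone $N_\iota$ spans a complement of $\ker R_\iota$. So $C_\iota$ is convex, hence has a null boundary, and its part with $|D|<\varepsilon$ has nonempty interior. \qed

\subsection{Proof of Lemma \ref{lem:limit}}\label{app:limit}

Since $r(\theta_0)=0$, we have $\theta_0\in\Theta_0$, and Assumption \ref{as:cons} makes both estimators consistent. Put
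\[
Z_n=\J^{-1}n^{1/2}\nabla Q_n(\theta_n),\quad\lambda_n=n^{1/2}(\tilde\theta_n-\theta_n),\quad s_n=n^{1/2}r(\tilde\theta_n),\quad k_n=1+|\lambda_n|.
\]
With probability tending to one, $\tilde\theta_n$ is interior to $\Theta$ and $R(\tilde\theta_n)$ has rank $p$. Then $n^{1/2}\nabla Q_n(\tilde\theta_n)+R(\tilde\theta_n)'\mu_n=0$ for some $\mu_n\ge0$ with $\mu_n's_n=0$. Expanding $\nabla Q_n$ and $r$ around $\theta_n$ gives $\mu_n=O_p(k_n)$ and
\begin{equation}\label{eq:ktn}
\J(\lambda_n-Z_n)=R'\mu_n+o_p(k_n),\qquad s_n=c+R\lambda_n+o_p(k_n).
\end{equation}
Let $(\lambda,\mu,s)=O_p(1)$ solve \eqref{eq:kt} at $z=Z_n$. Subtracting \eqref{eq:kt} from \eqref{eq:ktn} yields
\[
(\lambda_n-\lambda)'\J(\lambda_n-\lambda)=(s_n-s)'(\mu_n-\mu)+o_p(k_n^2).
\]
The first term on the right equals $-s_n'\mu-s'\mu_n\le0$. So $\lambda_n-\lambda=o_p(k_n)$, which forces $k_n=O_p(1)$ and $\lambda_n=\lambda(Z_n)+o_p(1)$. The same argument without constraints gives $n^{1/2}(\hat\theta_n-\theta_n)=Z_n+o_p(1)$. Both claims now follow from $Z_n\to_dZ$, \eqref{eq:taylor} and the continuous mapping theorem. \qed

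\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the identity of Stein (1981): if $Z\sim\mathcal N(0,\Omega)$ and $f:\mathbb R^m\to\mathbb R^m$ is Lipschitz, then
\[
\E[Z'f(Z)]=\E\tr\Big(\frac{\partial f}{\partial z'}(Z)\,\Omega\Big).
\]
The map $u\mapsto vu$ is the identity on the ball $|u|^2\le\tau$ and the inversion $\tau u/|u|^2$ outside it. It is continuous, and off the sphere its Jacobian $v(\I_m-2\cdot\one\{\xi>\tau\}uu'/\xi)$ has norm at most one. By Lemma \ref{lem:proj}, $f=W^{1/2}vu$ is therefore Lipschitz in $z$.

The cell boundaries are null. So is $\{\xi=\tau\}$, because on each cell $\xi-\tau$ agrees with a polynomial that is nonzero at $z=-h$. At all other points the chain rule gives, with $\iota=\iota(z)$,
\[
\tr\Big(\frac{\partial f}{\partial z'}\Omega\Big)=v(\tr A_\iota-2\kappa),\qquad
\kappa=\begin{cases}u'A_\iota u/\xi&\text{if }\xi>\tau,\\0&\text{otherwise.}\end{cases}
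\]
Since $v\xi=\xi\wedge\tau$, Stein's identity turns \eqref{eq:delta} into the exact formula
\begin{equation}\label{eq:exact}
\Delta=\E\big[v\,\big(\xi\wedge\tau-2\tr A_{\iota(Z)}+4\kappa\big)\big].
\end{equation}
The integrand vanishes on $C_\emptyset$. On any other cell $u\in V_\iota$, so $\kappa\le\phi_\iota$ and the integrand is at most $v(\tau-2\tr A_\iota+4\phi_\iota)$. The inequality is strict where $\xi<\tau$, and by Lemma \ref{lem:proj} this part of the cell has positive probability. This proves \eqref{eq:bound}. Condition \eqref{eq:cond} says exactly that the sum in \eqref{eq:bound} is nonnegative. \qed

\subsection{Proof of Theorem \ref{thm:printed}}

The vector $W^{1/2}P_\iota(Z+h)$ is nondegenerate normal on $V_\iota$, so $\E[\xi_\iota^{-1}]=\infty$ if and only if $\dim V_\iota\le2$. Every $\pi_\iota$ is positive, being an orthant probability of a nondegenerate normal vector. The singletons $\iota$ therefore make the denominator of $\gamma_\iota^0$ infinite, and $\gamma_\iota^0=0$ whenever $\dim V_\iota\ge3$.

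If $\dim V_\iota\le2$, then $A_\iota$ has rank at most two. Its trace is then the sum of two of its eigenvalues, or else $m=1$ and $A_\iota=W\Omega\ge0$. Either way $\tr A_\iota\le2\phi_{\max}(A_\iota)$. No term of the sum in \eqref{eq:printed} is positive. \qed

\subsection{Proof of Proposition \ref{prop:needed}}

All the configurations below occur in the model with iid $\mathcal N(n^{-1/2}h,\Omega)$ data, sample mean $\bar X_n$, criterion $-\frac12(\bar X_n-\theta)'\J(\bar X_n-\theta)$ on the unit ball, $r(\theta)=R\theta$ and quadratic loss.

(a) Here $D_j=(Z_j+c_j)\wedge0$, so $D'Z=\xi-D'c\le\xi-\varepsilon\xi^{1/2}$ with $\varepsilon=\min_j|c_j|$. By \eqref{eq:delta} and $v\xi\le\tau$,
\[
\Delta/\tau\ge-2+2\varepsilon\,\E\big[\xi^{1/2}/(\xi\vee\tau)\big].
\]
As $\tau\downarrow0$, the expectation increases to $\E[\xi^{-1/2};\,\xi>0]$. This is infinite, since $\xi^{1/2}=|Z_1+c_1|$ when only the first constraint binds.

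For (b) and (c), let $W$ be positive definite and fix $\iota\ne\emptyset$. Choose $\mu^0,s^0\ge0$ with supports $\iota$ and $-\iota$, and put
\[
c^0=s^0-R\J^{-1}R'\mu^0,\qquad u_0=-W^{1/2}\J^{-1}R'\mu^0\ne0.
\]
When $c=c^0$, the origin is interior to $C_\iota$ by \eqref{eq:cell}. When $c=tc^0$, the cells are scaled by $t$. So for a small fixed $\varepsilon>0$, the ball $|z|\le\varepsilon t$ lies in $C_\iota$, and on it $u=tu_0+W^{1/2}P_\iota z$ has norm at least $t|u_0|/2$. The integrands in \eqref{eq:gamma} and \eqref{eq:exact} are bounded uniformly in $t$, and $Z$ leaves the ball with exponentially small probability. By dominated convergence,
\begin{equation}\label{eq:far}
\gamma_\iota\to1,\qquad t^2\Delta\to\frac{\tau}{|u_0|^2}\Big(\tau-2\tr A_\iota+4\frac{u_0'A_\iota u_0}{|u_0|^2}\Big).
\end{equation}

(b) Take $p_\iota=k$ in \eqref{eq:far}. Then $\tr A_\iota=k$ and $A_\iota'u_0=u_0$.

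(c) Let $e_1,e_2$ be the first two unit vectors of $\mathbb R^3$. Take $W=\I_4$, $\iota=\{1,2,3\}$ and
\[
R=(\I_3\ \ e_1),\qquad\J=R'R+\operatorname{diag}(0,0,0,1),\qquad\Omega=\begin{pmatrix}\I_3&e_2\\e_2'&2\end{pmatrix}.
\]
Then
\[
\J^{-1}R'=\begin{pmatrix}\I_3\\0\end{pmatrix},\qquad A_\iota'=P_\iota\Omega=\begin{pmatrix}\I_3+e_1e_2'&e_2+2e_1\\0&0\end{pmatrix}.
\]
The eigenvalues are $1,1,1,0$, so with $\phi_{\max}$ the bound in \eqref{eq:cond} tends to $2$ and eventually admits $\tau=1$. But for $\mu^0=(1,1,1)'$ and $\tau=1$, the bracket in \eqref{eq:far} is $1-6+16/3>0$. \qed

\subsection{Proof of Theorem \ref{thm:feasible}}

By \eqref{eq:ktn}, $\mu_n-s_n\to_d\mu(Z)-s(Z)$ jointly with the estimators. Off the cell boundaries, the limit is positive on $\iota(Z)$ and negative elsewhere. Constraint $j$ binds in the sample if $\mu_{nj}>s_{nj}$ and is slack if $\mu_{nj}<s_{nj}$, so $\hat p_n\to_dp_{\iota(Z)}$ jointly as well. Hence \eqref{eq:delta} holds with $\tau=k-2$ on cells with $k=p_\iota\ge3$, and with $v=0$ on the others.

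On a cell with $k\ge3$, use \eqref{eq:cell} to write $z=\lambda+ty$, where $\lambda\in F_\iota$, $y\in N_\iota$, $y'Wy=1$ and $t>0$. Lebesgue measure is the product of $t^{k-1}dt$ and a measure on the pairs $(\lambda,y)$. We have $vD=a(t)y$ with $a(t)=t\wedge(\tau/t)$. Since $W=\Omega^{-1}$, the density $g$ of $Z$ satisfies $\partial_tg=-(y'Wz)g$. Integrating by parts in $t$,
\[
\int_0^\infty\big(a^2-2a\,y'Wz\big)g\,t^{k-1}dt=\int_0^\infty\Big(a^2-2\frac{da}{dt}-2(k-1)\frac at\Big)g\,t^{k-1}dt.
\]
The bracket on the left is the integrand of \eqref{eq:delta}. The one on the right equals $t^2-2k$ for $t^2<k-2$ and $-(k-2)^2/t^2$ for $t^2>k-2$, so it is negative. Cells with $k\ge3$ have positive probability, and thus $\Delta<0$. \qed

\section{Adding equality constraints}\label{app:mixed}

Suppose the first $q$ constraints are equalities. In \eqref{eq:kt} and \eqref{eq:cell}, $s_j=0$ and $\mu_j$ is free for $j\le q$, and only binding sets containing $\{1,\dots,q\}$ occur. The proofs in \ref{app:proj}--\ref{app:main} are otherwise unchanged, so Theorem \ref{thm:main} holds with sums over these sets. In particular, if $W=\Omega^{-1}$ and $q\ge3$, any $0<\tau\le2(q-2)$ gives dominance for every $h$.

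Appendix B of Bakhitov (2020) extends \eqref{eq:printed} in the same way. For $q\ge3$ the weights $\gamma_\iota^0$ are finite, but the condition does not imply dominance. Take $q=3$, $R=\J=\Omega=W=\I_4$ and $c=(t,0,0,-1)'$. Put
\[
S=(Z_1+t)^2+Z_2^2+Z_3^2,\qquad Y=1-Z_4,\qquad B=\one\{Y>0\},\qquad\beta=\E B,
\]
so that $\xi=S+BY^2$. The largest $\tau$ allowed by \eqref{eq:printed} solves
\begin{equation}\label{eq:endpoint}
(\tau-2)(1-\beta)\,\E\Big[\frac1S\Big]+(\tau-4)\beta\,\E\Big[\frac1{S+Y^2}\Big]=0,
\end{equation}
and lies in $(2,2+2\beta]$. As $t\to\infty$, $\E[1+S^{-1};\,S\le t^2/4]$ is exponentially small, so for this $\tau$ formula \eqref{eq:exact} gives
\[
\frac\Delta\tau=(\tau-2)(1-\beta)\,\E\Big[\frac1S\Big]+(\tau-4)\,\E\Big[\frac B{S+Y^2}\Big]+o(t^{-4}).
\]
Subtracting \eqref{eq:endpoint} and using $\E[(B-\beta)/S]=0$,
\[
\frac\Delta\tau=(4-\tau)\,\E\Big[\frac{(B-\beta)Y^2}{S(S+Y^2)}\Big]+o(t^{-4}).
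\]
By dominated convergence on $\{S>t^2/4\}$, $t^4$ times the expectation tends to $\E[(B-\beta)Y^2]=(2\pi e)^{-1/2}>0$. Since $4-\tau\ge2-2\beta>0$, the ICSE has strictly larger risk than the unrestricted estimator for all large $t$.

\end{document}
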